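\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lgrthm}[thrm]{Algorithm}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{prblm}[thrm]{Problem}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\Gbb}{\mathbb{G}}
\newcommand{\Vbb}{\mathbb{V}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\run}{\operatorname{run}}
\newcommand{\flip}{\operatorname{flip}}
\newcommand{\step}{\operatorname{step}}

\title{\LARGE\bf The Bounded Derivatives Shortest Path problem:\\
an approximation scheme for bounded jerk\\ and inapproximability for bounded snap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint choice of a path and a speed law for a vehicle that must travel in minimum time, from rest to rest, between two nodes of a directed graph. Each arc imposes constant, nonzero bounds on the first $r$ time derivatives of the traveled distance, and no minimum speed is prescribed. Order $r=1$ gives the Shortest Path problem and order $r=2$ gives the Bounded Acceleration Shortest Path problem. We determine the orders for which the problem can be approximated efficiently. For $r=3$ (bounded jerk), we give a fully polynomial-time approximation scheme. It satisfies all constraints exactly and returns the path, which may be exponentially long, in compressed form. For every fixed $r\ge4$ (bounded snap) and every $c<1$, approximating the minimum time within a factor $2^{L^c}$ is PSPACE-hard, where $L$ is the binary size of the input. For every fixed $r$, a $(1+\varepsilon)$-approximation can be computed in polynomial space.
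\end{abstract}

\section{Introduction}

Ardizzoni, Consolini, Laurini and Locatelli~\cite{BASP} introduced the Bounded Acceleration Shortest Path (BASP) problem. It asks for the fastest way to drive a vehicle between two nodes of a graph whose arcs carry limits on speed and acceleration. With speed limits alone, this is the Shortest Path (SP) problem. Thus, SP and BASP are the first two members of a family in which the arcs bound the first $r$ derivatives of the traveled distance. We call its $r$-th member the Bounded Derivatives Shortest Path problem of order $r$ ($r$-BDSP). The third derivative is the jerk and the fourth is the snap. In this work we ask how many derivatives can be bounded before near-optimal routing becomes intractable. The answer is three.

An informal example shows what changes at the fourth derivative. Consider a road from $A$ to $C$ through an intermediate point $B$. Suppose that the speed bound is almost zero at $A$ and at $C$, that the acceleration bound is almost zero at $B$, and that the snap bound is almost zero along the whole road. Then the speed is essentially a quadratic function of time that vanishes at both ends. By symmetry, the acceleration vanishes at the midpoint of the road. If $B$ is the midpoint, the vehicle can travel fast. Otherwise, it has to crawl. Hence, snap bounds can test whether two lengths are \emph{equal}, and we will use this effect to simulate a computation. With bounds on three derivatives, we show instead that approximate feasibility is described by inequalities between sums of nonnegative terms. Such inequalities tolerate relative errors, and this leads to an approximation scheme.

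Throughout the paper, the vehicle starts and ends at rest, never moves backwards, and may visit a node more than once. The bounds are nonzero rationals, written in binary and constant on each arc. There is no minimum speed.

\medskip
{\bf Statement of contribution.}
Our main results are the following.
\begin{itemize}
\item Theorem~\ref{thm_fptas} gives a fully polynomial-time approximation scheme (FPTAS) for $3$-BDSP. Its running time is polynomial in $1/\varepsilon$ and in the number $L$ of input bits, with no assumption on the graph or on the magnitude of the data.
\item Theorem~\ref{thm_hard} shows that, for $r\ge4$ and $c<1$, approximating $r$-BDSP within a factor $2^{L^c}$ is PSPACE-hard. On acyclic graphs it is NP-hard.
\item Theorem~\ref{thm_space} gives the matching upper bound. For every fixed $r$, a $(1+\varepsilon)$-approximation can be computed in polynomial space. It can also be computed in pseudo-polynomial time.
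\end{itemize}
In particular, unless $\mathrm{P}=\mathrm{PSPACE}$, problem $r$-BDSP has an FPTAS if and only if $r\le3$. These are complexity results: the running time of our scheme has high degree, and we do not propose it as a practical solver.

\subsection{Problem motivation}

BASP models the routing of automated guided vehicles along the fixed lanes of a warehouse. Its optimal speed profiles have jumps in the acceleration, which can unbalance a loaded vehicle. A common remedy is to compute a time-optimal plan first and to smooth it afterwards (see, for instance, \cite{Frego}). However, the fastest path without jerk bounds need not be the fastest one with them, since a path that requires many speed changes loses more time when these changes must be gradual. One would therefore like to select the path with the smoothness constraints already in place. Our results tell for which constraints this can be done in polynomial time with a worst-case guarantee.

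\subsection{Related works}

The authors of~\cite{BASP} prove that BASP is NP-hard, by a reduction from Partition that prescribes the final speed. They give a pseudo-polynomial algorithm for uniform acceleration bounds and integer lengths. They also give an exact algorithm whose running time is exponential in the number of arcs needed to reach the speed limit and stop again (see also~\cite{TAC}). In~\cite{COAP}, they add an approximation algorithm whose running time is polynomial in the problem data and in $1/\varepsilon$. All these results concern $r=2$. We are not aware of earlier approximation schemes or inapproximability results for $r\ge3$ on graphs.

On an assigned path, the case $r=2$ is solved by a forward and a backward pass~\cite{Lattice}. Proposition~\ref{prop_env} below is a discrete form of that construction. With jerk bounds, the formulation in terms of the squared speed is nonconvex even on an assigned path. It has been addressed by sequential methods~\cite{SeqJerk}, convex relaxations~\cite{ConvJerk} and sufficient optimality tests~\cite{Cert}. A change of behavior between orders three and four is also known in the time-optimal control of chains of integrators, where chattering can occur from order four on (see~\cite{Wang}). Our lower bound does not use chattering.

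Several of our tools are classical. Slowing a trajectory down to absorb errors, and searching a lattice of states, go back to Donald, Xavier, Canny and Reif~\cite{DXCR}. Theorem~\ref{thm_space} adapts their approach. Rounding within dynamic programming is standard for constrained shortest paths~\cite{Hassin}, and it is combined with repeated squaring in~\cite{Zwick}. The new ingredient of our scheme is the description of jerk-limited motions in Section~\ref{sec_label}, which makes these techniques applicable.

Our lower bound simulates products of $2\times2$ triangular matrices. Jaax and Kiefer~\cite{JK} proved PSPACE-completeness for the related model of affine register machines. Their reduction relies on exact arithmetic and large multipliers, whereas ours must tolerate an error at each of exponentially many steps. The idea of replacing many tests by one final test on a sum of nonnegative terms is known for vector addition systems~\cite{CO}.

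\section{Notation}

We write $\Gbb=(\Vbb,\Ebb)$ for a directed graph, whose arcs are ordered pairs of distinct nodes. A path is a word $p=\theta_1\cdots\theta_m$ of consecutive arcs. As in~\cite{BASP}, repetitions are allowed. A \emph{straight-line program} is a list of words, each of which is a single symbol or the concatenation of two earlier words. It represents its last word, whose length may be exponential in the length of the list.

For $y\in\mathbb{R}$, we set $(y)_+=\max\{y,0\}$ and $(y)_-=\max\{-y,0\}$. Logarithms are in base $2$. The space $W^{r,\infty}([0,T])$ consists of the functions whose derivative of order $r-1$ is Lipschitz. The order $r\ge2$ is fixed, and the constants in $O(\cdot)$ depend only on $r$.

We use the smooth step $S:\mathbb{R}\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,+\infty)$, and is proportional to $\int_0^t y^r(1-y)^r\,dy$ for $t\in[0,1]$. It is nondecreasing, it has bounded continuous derivatives up to order $r$, and $\int_0^1S=1/2$.

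\section{Problem formulation}

\subsection{Speed planning along an assigned path}

Each arc $\theta$ has a length $\ell(\theta)$, a speed bound $b_1^+(\theta)$, and bounds $b_k^-(\theta),b_k^+(\theta)$ for $2\le k\le r$. All these numbers are positive rationals. We also set $b_1^-(\theta)=0$. The length $\ell(p)$ of a path is the sum of the lengths of its arcs.

\begin{dfntn}
A \emph{motion} of duration $T$ along $p=\theta_1\cdots\theta_m$ is a function $x\in W^{r,\infty}([0,T])$ with $x(0)=0$, together with times $0=t_0<\dots<t_m=T$, such that, for $1\le i\le m$,
\begin{subequations}
\begin{align}
&x(t_i)-x(t_{i-1})=\ell(\theta_i), \label{con_len}\\
&-b_k^-(\theta_i)\le x^{(k)}\le b_k^+(\theta_i)\quad\text{a.e. on }[t_{i-1},t_i], && 1\le k\le r, \label{con_bound}\\
&x^{(k)}(0)=x^{(k)}(T)=0, && 1\le k\le r-1. \label{con_rest}
\end{align}
\end{subequations}
\end{dfntn}

We write $v=\dot x$ for the speed, $a=\ddot x$ for the acceleration, and $w=v^2/2$. Where $v>0$, we can regard $w$ as a function of the position $\lambda$. Then the acceleration is $w'(\lambda)$ and the jerk is $v\,w''(\lambda)$.

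\subsection{Bounded Derivatives Shortest Path Problem}

\begin{prblm}[$r$-BDSP]
Given $\Gbb$, the arc data, and nodes $s\ne f$ such that $f$ is reachable from $s$, find the infimum $T^*$ of the durations of all motions along paths from $s$ to $f$.
\end{prblm}

For $r=2$, this is the rest-to-rest version of the problem called BASP-C in~\cite{BASP}, with zero lower speed bounds. An \emph{approximation within a factor $R$} is a number $\hat T$ with $T^*\le\hat T\le RT^*$.

Let $L$ be the binary size of the instance and let $\varepsilon\in(0,1]$. We denote by $M$ the least power of two such that $M\ge\max\{|\Vbb|,1/\varepsilon,M_0\}$ and all lengths and positive bounds lie in $[1/M,M]$. Here $M_0$ is a sufficiently large constant that depends only on $r$. Note that $\log M=O(L+\log(1/\varepsilon))$.

\begin{prpstn}\label{prop_basic}
\hfill
\begin{itemize}
\item[i)] Let $\rho\ge1$. If $x$ is a motion of duration $T$ for the instance with all bounds multiplied by $\rho$, then $x(t/\rho)$ is a motion of duration $\rho T$ for the original instance.
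\item[ii)] $M^{-2}\le T^*\le M^4/4$. A motion of duration at most $M^4$ covers a distance of at most $M^5$ and uses at most $M^6$ arcs.
\end{itemize}
\end{prpstn}

\begin{proof}
i) The $k$-th derivative is divided by $\rho^k$.

ii) A path $p$ from $s$ to $f$ without repeated nodes has $\ell(p)\le M^2$. The derivatives of $\ell(p)S(4t/M^4)$ of orders $1,\dots,r$ are $O(M^{-2})$, so this function is a motion along $p$. The other claims hold because speeds are at most $M$ and lengths are at least $1/M$.
\end{proof}

\section{Complexity}

A near-optimal path can have exponentially many arcs. For instance, the vehicle may have to gain speed on a very short cycle before entering a long arc on which it can hardly accelerate. For this reason, our algorithm returns a compressed path.

\begin{thrm}\label{thm_fptas}
For $3$-BDSP, a deterministic algorithm computes, in time polynomial in $L$ and $1/\varepsilon$, a number $\hat T\le(1+\varepsilon)T^*$ and a straight-line program for a path from $s$ to $f$ that admits a motion of duration at most $\hat T$. This motion consists of two explicit end ramps and, between them, of a profile $w$ such that $w(\lambda)$ and $w'(\lambda)$ can be computed exactly, in polynomial time, at any rational position $\lambda$.
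\end{thrm}
\begin{proof}
See Sections~\ref{sec_label} and~\ref{sec_alg}.
\end{proof}

The same method applies to $r=2$ (Remark~\ref{rem_two}). For every order, Proposition~\ref{prop_basic} gives a trivial approximation within a factor $2^{O(L)}$. From order four on, little more is possible.

\begin{thrm}\label{thm_hard}
Fix $r\ge4$ and $c\in(0,1)$. Approximating $r$-BDSP within a factor $2^{L^c}$ is PSPACE-hard, and it is NP-hard on acyclic graphs. Both claims hold even if $b_k^-=b_k^+$ for all $k\ge2$.
\end{thrm}
\begin{proof}
See Appendix~\ref{app_hard}.
\end{proof}

The next result shows that PSPACE is the right class. It also shows that the exponentially small and large bounds used in the reduction cannot be replaced by polynomially bounded ones, unless $\mathrm{P}=\mathrm{PSPACE}$.

\begin{thrm}\label{thm_space}
For every fixed $r\ge2$, problem $r$-BDSP can be approximated within a factor $1+\varepsilon$ in space polynomial in $L$ and $\log(1/\varepsilon)$. It can also be approximated within this factor in time polynomial in $L$ and $M$.
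\end{thrm}
\begin{proof}
See Appendix~\ref{app_space}.
\end{proof}

\section{Consistent labelings for $3$-BDSP}\label{sec_label}

In this section and in the next one, $r=3$. A natural approach would be to round speed and acceleration at each node and to solve SP on the resulting extended graph. This fails, because a polynomial-size grid cannot distinguish a small true gain of speed from a rounding error, and either may be repeated exponentially many times. We therefore impose conditions on all intervals of the path, and show that they suffice to rebuild an exact motion.

\subsection{Labelings}

Set
\[
K=47\log M,\qquad \delta=\frac{1}{\lceil 100K^2/\varepsilon\rceil},\qquad q=1+\delta,\qquad \gamma=M^{-10}.
\]
Since $M\ge M_0$, we have $\delta\ge16M^{-2}$. Let $\Gamma=\{0\}\cup\{\gamma q^k\mid k\in\mathbb{Z}\}$. For $y\ge0$, let $\rd(y)$ be the largest element of $\Gamma$ that does not exceed $y$. Thus, $y/q\le\rd(y)\le y$.

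We divide every arc into $M^{41}$ equal \emph{cells}. The algorithm will never list them. Along a path, we number the cells $1,\dots,N$, so that cell $i$ lies between grid points $i-1$ and $i$. Cell $i$ has length $h_i\in[M^{-42},M^{-40}]$. It inherits from its arc a speed bound $\bar v_i$, acceleration bounds $\alpha_i^\pm$ and jerk bounds $\beta_i^\pm$.

\begin{dfntn}
A \emph{labeling} of a path is a sequence of labels $(v_i,a_i)$, $0\le i\le N$, whose first and last elements are $(\gamma,0)$, and such that, for every cell $i$,
\begin{equation}\label{eq_local}
\gamma\le v_i\le\bar v_i+\gamma,\qquad a_{i-1},a_i\in[-\alpha_i^-,\alpha_i^+],\qquad a_{i-1}a_i\ge0.
\end{equation}
We set $w_i=v_i^2/2$ and $\tau_i=h_i/v_i$. The \emph{cost} of the labeling is $\sum_i\tau_i$. The \emph{weights} of cell $i$ are
\[
U_i=\beta_i^+\tau_i,\qquad D_i=\beta_i^-\tau_i,\qquad
G_i=\frac{h_i}{2}(a_{i-1}+a_i)_+,\qquad H_i=\frac{h_i}{2}(a_{i-1}+a_i)_-.
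\]
\end{dfntn}

Weights $U_i$ and $D_i$ estimate how much the acceleration is allowed to rise and to fall in the cell. Weights $G_i$ and $H_i$ estimate the actual gain and loss of $w$.

\begin{dfntn}
Let $i<k$ and $\rho\ge1$, and let $U,D,G,H$ be the sums of the weights of cells $i+1,\dots,k$. Interval $[i,k]$ is \emph{$\rho$-consistent} if
\begin{subequations}\label{eq_C}
\begin{align}
(a_k)_+&\le\rho\,((a_i)_++U), & (a_i)_+&\le\rho\,((a_k)_++D),\label{C1}\\
(a_k)_-&\le\rho\,((a_i)_-+D), & (a_i)_-&\le\rho\,((a_k)_-+U),\label{C2}\\
w_k&\le\rho\,(w_i+G), & w_i&\le\rho\,(w_k+H),\label{C3}\\
w_i+G&\le\rho\,w_k\ \text{ if }H=0, & w_k+H&\le\rho\,w_i\ \text{ if }G=0.\label{C4}
\end{align}
\end{subequations}
A labeling is $\rho$-consistent if all its intervals are.
\end{dfntn}

Note that we do not impose the balance $w_k-w_i=G-H$. When both $G$ and $H$ are positive, this equation involves a cancellation that rounded values cannot capture.

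\begin{prpstn}\label{prop_concat}
If $[i,j]$ is $\rho$-consistent and $[j,k]$ is $\rho'$-consistent, then $[i,k]$ is $\rho\rho'$-consistent.
\end{prpstn}

\begin{proof}
Let $G,H$ and $G',H'$ refer to the two intervals. Then $w_k\le\rho'(w_j+G')\le\rho\rho'(w_i+G+G')$. The other inequalities in \eqref{C1}--\eqref{C3} have the same form. If $H+H'=0$, then $w_i+G+G'\le\rho(w_j+G')\le\rho\rho'w_k$. The case $G+G'=0$ is symmetric.
\end{proof}

Every motion can be sampled to obtain a consistent labeling.

\begin{prpstn}\label{prop_sample}
If path $p$ admits a motion of duration $T\le M^4$, then it has a $q^3$-consistent labeling of cost at most $q^2T$ with all labels in
\[
\mathcal{L}=\bigl\{(v,a)\ \big|\ v\in\Gamma\cap[\gamma,2M],\ \ |a|\in\{0\}\cup(\Gamma\cap[M^{-48},M])\bigr\}.
\]
\end{prpstn}
\begin{proof}
See Appendix~\ref{app_sample}.
\end{proof}

\subsection{From a labeling to a motion}

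For the converse, we apply the following forward-backward construction first to the acceleration and then to the speed.

\begin{prpstn}\label{prop_env}
Let $z_0,\dots,z_n$, $P_1,\dots,P_n$ and $Q_1,\dots,Q_n$ be nonnegative, and let $\rho\ge1$. Write $P_{ik}=\sum_{i<l\le k}P_l$, and similarly $Q_{ik}$. Assume that $z_k\le\rho(z_i+P_{ik})$ and $z_i\le\rho(z_k+Q_{ik})$ for all $i<k$. Then the \emph{envelope}
\[
y_k=\min\Bigl\{\min_{i\le k}(z_i+P_{ik}),\ \min_{i\ge k}(z_i+Q_{ki})\Bigr\}
\]
satisfies $z_k/\rho\le y_k\le z_k$ and $-Q_k\le y_k-y_{k-1}\le P_k$.
\end{prpstn}

\begin{proof}
The term $i=k$ gives $y_k\le z_k$, and every term is at least $z_k/\rho$. If $y_{k-1}$ is attained at some $i\le k-1$, then $y_k\le y_{k-1}+P_k$. If it is attained at some $i\ge k$, then $y_k\le y_{k-1}$. The remaining inequality is symmetric.
\end{proof}

The next proposition is the key to the algorithm. The loss it incurs does not depend on the number of cells, or on the number of sign changes of the acceleration.

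\begin{prpstn}\label{prop_rebuild}
Let $q\le\rho\le1.1$. If path $p$ has a $\rho$-consistent labeling of cost $C$, then it admits a motion of duration at most $\rho^7C$.
\end{prpstn}

\begin{proof}
Reserve the first and the last $d=M^{-14}$ units of length of $p$ for starting and stopping. Shrink the cells of the first and of the last arc uniformly, so that they fill the rest of these arcs. The new cell lengths satisfy $h_i/\rho\le h_i'\le h_i$. Let $\lambda_i$ be the new position of grid point $i$.

\emph{Step 1: the acceleration.}
By~\eqref{C1}, Proposition~\ref{prop_env} applies to $(a_i)_+$ with $(P,Q)=(U,D)$. By~\eqref{C2}, it applies to $(a_i)_-$ with $(P,Q)=(D,U)$. Let $\bar a_i$ be the first envelope minus the second. Then $\bar a_i$ has the sign of $a_i$, and $|a_i|/\rho\le|\bar a_i|\le|a_i|$. Since $a_{i-1}a_i\ge0$, one of the two envelopes vanishes at both ends of cell $i$. Hence,
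\begin{equation}\label{eq_slope}
-D_i\le\bar a_i-\bar a_{i-1}\le U_i.
\end{equation}
Let $\bar a(\lambda)$ be the piecewise linear function with $\bar a(\lambda_i)=\bar a_i$. On every interval, the integrals $\bar G=\int(\bar a)_+$ and $\bar H=\int(\bar a)_-$ satisfy
\begin{equation}\label{eq_GH}
G/\rho^2\le\bar G\le G,\qquad H/\rho^2\le\bar H\le H.
\end{equation}

\emph{Step 2: the speed.}
Let $I=\{i\mid a_i=0\}$. This set contains $0$ and $N$. By \eqref{C3} and~\eqref{eq_GH}, Proposition~\ref{prop_env} applies to the subsequence $(w_i)_{i\in I}$, with $(P,Q)=(\bar G,\bar H)$ and with factor $\rho^3$. We obtain values $y_i\in[w_i/\rho^3,w_i]$, $i\in I$, such that $-\bar H\le y_c-y_b\le\bar G$ for consecutive elements $b<c$ of $I$.

On $[\lambda_b,\lambda_c]$, function $\bar a$ does not change sign. Therefore, there is $\vartheta\in[0,1]$ such that $y_c-y_b=\vartheta\int_{\lambda_b}^{\lambda_c}\bar a$. On this interval, define
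\[
w(\lambda)=y_b+\vartheta\int_{\lambda_b}^{\lambda}\bar a .
\]
The pieces join continuously. Their derivatives $\vartheta\bar a$ also join continuously, because $\vartheta$ changes only at zeros of $\bar a$. We claim that, at every grid point,
\begin{equation}\label{eq_track}
\rho^{-7}w_k\le w(\lambda_k)\le\rho\,w_k.
\end{equation}
Let $b\le k\le c$, and suppose first that $\bar a\ge0$ on $[\lambda_b,\lambda_c]$. Set $\Phi_k=w_b+\int_{\lambda_b}^{\lambda_k}\bar a$. Since $H=0$ on $[b,k]$, relations \eqref{C3}, \eqref{C4} and~\eqref{eq_GH} give
\[
\rho^{-3}w_k\le\Phi_k\le\rho\,w_k.
\]
As $w(\lambda_k)\le\Phi_k$, the upper bound in~\eqref{eq_track} follows. Next, $w(\lambda_k)-\rho^{-4}\Phi_k$ is an affine function of $\Phi_k\in[\Phi_b,\Phi_c]$. It is nonnegative at $k=b$ and at $k=c$, since there $w(\lambda_k)=y_k\ge\rho^{-3}w_k\ge\rho^{-4}\Phi_k$. Hence, it is nonnegative for all $k$, and the lower bound follows. If $\bar a\le0$, the same argument applies to $\Phi_k=w_c+\int_{\lambda_k}^{\lambda_c}|\bar a|$, because $w(\lambda_k)=y_c+\vartheta\int_{\lambda_k}^{\lambda_c}|\bar a|$.

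\emph{Step 3: the bounds.}
Within a cell, $w$ varies by at most $M^{-39}$, while $w(\lambda_i)\ge\gamma^2/4$ by~\eqref{eq_track}. So $w$ varies by a factor of at most $\rho$, and the speed $v=\sqrt{2w}$ satisfies
\[
\rho^{-4}v_i\le v\le\rho\,v_i\qquad\text{on cell }i.
\]
Thus, the cell is crossed in time at most $\rho^4\tau_i$, with $v\le\rho^2\bar v_i$. The acceleration $\vartheta\bar a$ lies in $[-\alpha_i^-,\alpha_i^+]$. By~\eqref{eq_slope}, the jerk satisfies
\[
v\,w''\le\rho\,v_i\,U_i/h_i'\le\rho^2\beta_i^+,
\]
and similarly $v\,w''\ge-\rho^2\beta_i^-$.

At $\lambda_0=d$, the profile has zero acceleration and a speed $u\in[\gamma/2,\gamma]$. We reach this state from rest with the ramp $v(t)=uS(t/t^*)$, where $t^*=2d/u\in[2M^{-4},4M^{-4}]$. The ramp covers distance $d$. Its speed, acceleration and jerk are $O(M^{-2})$, so it respects the bounds. We stop in the same way. Since $C\ge M^{-2}/2$, the two ramps take time at most $8M^{-4}\le\delta C$.

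The total duration is at most $\rho^5C$, and all bounds hold up to a factor $\rho^2$. We conclude by i) of Proposition~\ref{prop_basic}.
\end{proof}

\section{Approximation algorithm for $3$-BDSP}\label{sec_alg}

By Proposition~\ref{prop_concat}, it is enough to check consistency on the intervals of a binary decomposition of the path. This can be done by dynamic programming.

\subsection{Blocks and signatures}

A \emph{block} is a sequence of consecutive cells, with labels in $\mathcal{L}$, together with the binary tree by which it was built. Its \emph{type} is a pair of nodes and its cost is the sum of its $\tau_i$. Two blocks can be concatenated only if the last label of the first equals the first label of the second. With $K_0=41\log M$, we define blocks of levels $0,\dots,K$ as follows.
\begin{itemize}
\item A block of level $0$ and type $\theta\in\Ebb$ is one cell of $\theta$, with two labels that satisfy~\eqref{eq_local}.
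\item For $1\le l\le K_0$, a block of level $l$ and type $\theta$ is the concatenation of two blocks of level $l-1$ and type $\theta$.
\item For $K_0<l\le K$, a block of level $l$ and type $(\sigma,\sigma'')$ is either a block of level $l-1$ and of the same type, or the concatenation of two blocks of level $l-1$ and types $(\sigma,\sigma')$ and $(\sigma',\sigma'')$.
\end{itemize}
A block of level $K_0$ covers exactly one arc. The blocks of level $K$ cover the paths with at most $M^6$ arcs.

Each block has four \emph{rounded weights}. At level $0$, they are obtained by applying $\rd$ to the weights of the cell. For a concatenation, we add the rounded weights of the two parts and apply $\rd$. By induction, each true weight $Y\in\{U,D,G,H\}$ of a block and its rounded value $\tilde Y$ satisfy
\begin{equation}\label{eq_round}
q^{-(K+1)}Y\le\tilde Y\le Y.
\end{equation}
In particular, $\tilde Y=0$ if and only if $Y=0$.

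The \emph{signature} of a block consists of its type, its two end labels and its rounded weights. A signature is \emph{accepted} if it satisfies~\eqref{eq_C} with the rounded weights and with $\rho=q^{K+4}$. A block is \emph{valid} if all the blocks in its tree, itself included, have accepted signatures.

\begin{lgrthm}[Approximation scheme for $3$-BDSP]\label{alg}
\hfill
\begin{itemize}
\item[1)] [initialization] Store all blocks of level $0$ with an accepted signature.
\item[2)] [concatenation] For $l=1,\dots,K$, form all blocks of level $l$ from the stored blocks of level $l-1$. For each accepted signature that occurs, store one block of minimum cost, represented by pointers to its parts.
\item[3)] [output] Among the stored blocks of level $K$ with type $(s,f)$ and both end labels equal to $(\gamma,0)$, select one of minimum cost $C$. Return this block and $\hat T=q^{35K^2}C$.
\end{itemize}
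\end{lgrthm}

\subsection{Correctness and running time}

\begin{prpstn}\label{prop_correct}
Algorithm~\ref{alg} returns a path that admits a motion of duration at most $\hat T$, and $\hat T\le(1+\varepsilon)T^*$.
\end{prpstn}

\begin{proof}
The signatures of two blocks determine whether they can be concatenated, as well as the signature of the result. Costs are additive. By induction on the level, the algorithm therefore stores a cheapest valid block for every signature of a valid block.

Take a motion of duration $T\le M^4$ from $s$ to $f$. Its path has at most $M^6$ arcs, so the labeling of Proposition~\ref{prop_sample} can be arranged as a block of level $K$. All its intervals are $q^3$-consistent. By~\eqref{eq_round}, rounding the weights costs at most a factor $q^{K+1}$ in \eqref{C1}--\eqref{C3} and preserves~\eqref{C4}. Hence, this block is valid. It follows that step~3) finds a block and that $C\le q^2T^*$.

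Now consider the returned labeling. By~\eqref{eq_round}, every block in its tree is $q^{2K+5}$-consistent with respect to the true weights. The tree has depth at most $K$, so every interval is a concatenation of at most $2K$ of these blocks. Since $2K(2K+5)\le5K^2$, Proposition~\ref{prop_concat} shows that the labeling is $\rho$-consistent with $\rho=q^{5K^2}\le e^{1/20}<1.1$. Proposition~\ref{prop_rebuild} gives a motion of duration at most $\rho^7C=\hat T$. Finally,
\[
\hat T\le q^{35K^2+2}\,T^*\le e^{0.36\varepsilon}\,T^*\le(1+\varepsilon)T^*. \qedhere
\]
\end{proof}

\begin{prpstn}\label{prop_time}
Algorithm~\ref{alg} runs in time polynomial in $L$ and $1/\varepsilon$.
\end{prpstn}

\begin{proof}
All nonzero rounded weights lie in $\Gamma\cap[M^{-92},M^{18}]$. Thus, each of the eight numbers in a signature ranges over $g=O(\delta^{-1}\log M)=O(\varepsilon^{-1}\log^3M)$ values. A concatenation is specified by at most three nodes, three labels and eight rounded weights. So the algorithm examines $O(K|\Vbb|^3g^{14})$ concatenations. The elements of $\Gamma$ that occur are rationals of polynomial size. Every cost is a combination of polynomially many numbers $h/v$ with integer coefficients of at most $M^{47}$, so it has polynomial size as well.
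\end{proof}

The stored pointers form a straight-line program for the labeling, and hence one for the path. The following proposition completes the proof of Theorem~\ref{thm_fptas}.

\begin{prpstn}\label{prop_eval}
Given the output of Algorithm~\ref{alg}, the profile $w$ of Proposition~\ref{prop_rebuild} and its derivative can be evaluated exactly, at any rational $\lambda\in[\lambda_0,\lambda_N]$, in polynomial time.
\end{prpstn}
\begin{proof}
See Appendix~\ref{app_eval}.
\end{proof}

\begin{rmrk}\label{rem_two}
For $r=2$, keep only the labels $v_i$, set $G_i=\alpha_i^+h_i$ and $H_i=\alpha_i^-h_i$, and retain only condition~\eqref{C3}. In the proof of Proposition~\ref{prop_sample}, this condition follows from $\tilde G\le qG$ and $\tilde H\le qH$. In the proof of Proposition~\ref{prop_rebuild}, Steps 1 and 2 are replaced by the linear interpolation of the envelope of all $w_i$, with $(P_i,Q_i)=(\alpha_i^+h_i',\alpha_i^-h_i')$. The rest is unchanged, so $2$-BDSP also has an FPTAS.
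\end{rmrk}

\section{Conclusions}

For rest-to-rest motions with nonzero bounds that are constant on each arc, efficient approximation of minimum-time routing extends from bounded acceleration to bounded jerk. Unless $\mathrm{P}=\mathrm{PSPACE}$, it extends no further. We have not treated positive lower bounds on the speed, which are allowed in~\cite{BASP}. Two other questions remain open: whether the scheme for $r=3$ can be made practical, and whether an FPTAS exists for $r\ge4$ when only the speed bound varies from arc to arc.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{thrm}{0}

\subsection{Proof of Proposition~\ref{prop_sample}}\label{app_sample}

Let $x$ be the motion and set $\tilde x(t)=x(t)+\gamma t$. This function has speed $\tilde v=v+\gamma\ge\gamma$, and the same acceleration and jerk as $x$. While $x$ crosses arc $\theta$, function $\tilde x$ advances by an amount between $\ell(\theta)$ and $\ell(\theta)+M^{-6}\le q\,\ell(\theta)$. Divide this advance into $M^{41}$ equal parts. We obtain times $0=s_0<\dots<s_N=T$ such that, during $[s_{i-1},s_i]$, the bounds of cell $i$ hold for $x$, and $\tilde x$ advances by an amount in $[h_i,qh_i]$.

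Each of these time intervals lasts at most $2M^{-30}$. So, within it, $a$ and $\tilde v$ vary by at most $\kappa=M^{-28}$. In particular, $\tilde v$ varies by a factor of at most $q$.

Let $\varphi(y)=\operatorname{sign}(y)(|y|-\kappa)_+$ and $\hat a_i=\varphi(a(s_i))$. Define
\[
v_i=\rd(\tilde v(s_i)),\qquad
a_i=\begin{cases}\operatorname{sign}(\hat a_i)\rd(|\hat a_i|), & \text{if }|\hat a_i|\ge M^{-47},\\ 0, & \text{otherwise.}\end{cases}
\]
These labels lie in $\mathcal{L}$, and the first and last are $(\gamma,0)$. Consecutive values $a_i$ cannot have opposite signs, since $a$ would then vary by more than $2\kappa$ within a cell. The other conditions in~\eqref{eq_local} are immediate. Comparing speeds and lengths in cell $i$ gives
\begin{equation}\label{eq_tau}
q^{-2}\tau_i\le s_i-s_{i-1}\le q^2\tau_i.
\end{equation}
Hence, the cost is at most $q^2T$.

Fix an interval $[i,k]$. For every index $l$, we have $(a_l)_\pm\le(\hat a_l)_\pm\le q(a_l)_\pm+M^{-47}$. The jerk bounds and~\eqref{eq_tau} give $-q^2D\le a(s_k)-a(s_i)\le q^2U$. The map $y\mapsto(\varphi(y))_+$ is nondecreasing and $1$-Lipschitz. Therefore,
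\[
(a_k)_+\le q(a_i)_++M^{-47}+q^2U\le q^3\bigl((a_i)_++U\bigr),
\]
where we used $U\ge M^{-45}$, so that $M^{-47}\le\delta U$. The other three inequalities in \eqref{C1} and~\eqref{C2} follow in the same way.

Let $\tilde w=\tilde v^2/2$, so that $w_l\le\tilde w(s_l)\le q^2w_l$. We have $\tilde w(s_k)-\tilde w(s_i)=\tilde G-\tilde H$, where $\tilde G=\int(a)_+\,d\tilde x$ and $\tilde H=\int(a)_-\,d\tilde x$ are taken over $[s_i,s_k]$. If $t$ belongs to a cell and $l$ is either end of that cell, then
\[
(a_l)_\pm\le(a(t))_\pm\le q(a_l)_\pm+3\kappa.
\]
The total advance of $\tilde x$ is at most $2M^5$. Hence, with $e=6\kappa M^5$,
\[
G\le\tilde G\le q^2G+e,\qquad H\le\tilde H\le q^2H+e.
\]
Moreover, $e\le\delta\gamma^2/2\le\delta w_l$ for every $l$. It follows that
\[
w_k\le\tilde w(s_i)+\tilde G\le q^2(w_i+G)+e\le q^3(w_i+G).
\]
If $H=0$, then
\[
w_i+G\le\tilde w(s_i)+\tilde G=\tilde w(s_k)+\tilde H\le q^2w_k+e\le q^3w_k.
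\]
The remaining inequalities in \eqref{C3} and~\eqref{C4} are symmetric. \qed

\subsection{Proof of Proposition~\ref{prop_eval}}\label{app_eval}

First make separate copies of the stored blocks that form the first and the last arc, and of their ancestors, so that every cell carries its length $h_i'$. The program still has polynomial size. For each block, compute bottom-up its length, its true weights $U$ and $D$, and the integrals over the block of the linearly interpolated prefix sums of $U$ and $D$. The same quantities for any prefix of a block are then obtained by descending one branch of its tree.

\emph{Step 1.} Let $E_X$ be the envelope of $(a_i)_+$ computed within block $X$ alone. The envelope of $(a_i)_-$ is treated in the same way. Suppose that $X=X'X''$, with common grid point $j$. Then
\[
E_X(i)=\begin{cases}\min\{E_{X'}(i),\ E_{X''}(j)+D_{ij}\}, & i\le j,\\ \min\{E_{X''}(i),\ E_{X'}(j)+U_{ji}\}, & i\ge j.\end{cases}
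\]
By Proposition~\ref{prop_env}, $E_{X'}(i)-D_{ij}$ is nondecreasing in $i$ and $E_{X''}(i)-U_{ji}$ is nonincreasing. So each minimum switches between its two arguments at most once. Proceeding bottom-up, find the two switching indices by binary search, and store the values and prefix integrals of $E_X$, $E_{X'}$ and $E_{X''}$ next to them. A query for a value or a prefix integral of $E_X$ then needs at most one such query to a part of $X$, in addition to the prefix quantities above. Thus, $\bar a$, $\bar G$ and $\bar H$ can be evaluated in polynomial time.

\emph{Step 2.} Both envelopes vanish on $I$. Between two points of $I$ in a block, they therefore do not depend on the cells outside the block. For each block that meets $I$, store its first and last points $b,c\in I$, together with
\[
\min_i\,(w_i+\bar G_{ic})\qquad\text{and}\qquad\min_i\,(w_i+\bar H_{bi}),
\]
where $i$ ranges over the points of $I$ in the block. These data are computed bottom-up using Step~1. For $k\in I$, the portions of the path before and after $k$ split into $O(K)$ blocks, whose stored data give $y_k$. Given $\lambda$, find the consecutive points of $I$ around it, compute their values $y$ and the factor $\vartheta$, and evaluate $w$ and $w'$.

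All stored values are sums of products of boundedly many labels, cell lengths and cell weights, with integer coefficients bounded by a power of $M$, possibly halved. Hence, all numbers have polynomial size. \qed

\subsection{Proof of Theorem~\ref{thm_hard}}\label{app_hard}

The symbols introduced in this proof are independent of those of Sections~\ref{sec_label} and~\ref{sec_alg}.

\paragraph{The source problem.}
In the \emph{Boolean Path} problem, we are given a finite set $Q$ of states, two distinct states $u_s,u_f$, and transitions between states, each marked with a vector in $\{0,\pm e_1,\dots,\pm e_n\}\subset\mathbb{Z}^n$. A solution is a path from $u_s$ to $u_f$ whose partial sums all lie in $\{0,1\}^n$ and whose total sum is $0$.

Deciding whether a solution exists is PSPACE-hard. Indeed, the partial sum can hold the binary tape of a space-bounded Turing machine, while the state holds the control state and the head position. The pair $-e_j,+e_j$ tests that bit $j$ is $1$, and the pair $+e_j,-e_j$ tests that it is $0$. The input is written at the start, and the tape is erased upon acceptance. We may assume that no transition enters $u_s$, and that $u_f$ is reachable from $u_s$ when the marks are ignored. If a solution exists, there is one with at most $|Q|2^n$ transitions.

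Let $R\ge2$ be an integer. Set $T_0=30n^2|Q|2^n$ and $N=N_0RT_0$, where $N_0\ge20$ is a sufficiently large integer that depends only on $r$. We construct an instance of $r$-BDSP such that
\begin{equation}\label{eq_gap}
T^*\le T_0\ \text{ if a solution exists},\qquad T^*\ge N/10>RT_0\ \text{ otherwise.}
\end{equation}
The acceleration will store the current partial sum, and $w$ will accumulate a checksum that is tested only once, at the end.

\paragraph{Encoding of vectors.}
Set
\[
B=N^4,\qquad z_j=B^{-(6n^3+2nj^2+j)}\quad(1\le j\le n),\qquad \omega=B^{-18n^3}.
\]
The monomials of degree at most two in $z_1,\dots,z_n$ are distinct powers of $1/B$, all at least $\omega$. Indeed, the exponents of degree one lie in $(6n^3,9n^3]$ and those of degree two lie in $(12n^3,18n^3]$. Moreover, the exponent of $z_jz_l$ determines $j+l$ (by reduction modulo $2n$), then $j^2+l^2$, and hence $\{j,l\}$. By looking at the largest monomial with a nonzero coefficient, we obtain the following property.
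\begin{itemize}
\item[(S)] An integer combination of these monomials, with coefficients not all zero and of modulus at most $2N^3$, has modulus at least $\omega\bigl(1-2N^3/(B-1)\bigr)\ge3\omega/4$.
\end{itemize}
For $k\in\mathbb{Z}^n$, let $\pi(k)=\prod_j(1+z_j)^{k_j}$. If $\|k\|_1\le N$, then
\begin{equation}\label{eq_pi}
\pi(k)=1+\sum_jk_jz_j+\sum_{j<l}k_jk_lz_jz_l+\sum_j\frac{k_j(k_j-1)}{2}z_j^2+e(k),\qquad |e(k)|\le2N^{-9}\omega.
\end{equation}
To see this, let $z=\max_jz_j\le B^{-6n^3-1}$. By comparison with the series of $(1-z)^{-N}$, the terms of degree $d$ contribute at most $(Nz)^d$. Summing over $d\ge3$ gives at most $2N^3B^{-3}\omega$.

\paragraph{Gadgets.}
Set
\[
\eta=\omega/N^2,\qquad \nu=\omega/N^3,\qquad \zeta=\nu^2/N^5,
\]
so that $\nu^2=\eta\omega/N^4$. All bounds of order $k\ge2$ are symmetric. Unless otherwise stated, an arc has speed bound $3$, acceleration bound $2$, and bound $\zeta^{-2k}$ on the derivative of order $k\ge3$. We use three gadgets.
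\begin{itemize}
\item A \emph{terminal arc} has length $\nu$ and speed bound $\nu$.
\item For $\ell\in[1/2,2]$, $\run(\ell)$ is an arc of length $\ell$ with jerk bound $\zeta$.
\item For $\varrho\in[0.9,1.1]$, $\flip(\varrho)$ is a chain of five arcs, of lengths $\zeta^2,\ \zeta,\ \zeta^2,\ \varrho\zeta,\ \zeta^2$. The first and the fifth have jerk bound $4/\zeta$. The three middle ones have snap bound $1$. The third also has acceleration bound $N\zeta$.
\end{itemize}
We say that the vehicle is \emph{steady} at a given time if $x^{(k)}=0$ for $3\le k<r$.

\begin{prpstn}\label{prop_gadget}
The following claims concern traversals that respect the bounds.
\begin{itemize}
\item[i)] If a run is entered with state $(w,a)$ and crossed in time at most $N$, then the state after distance $\lambda$ is $(w+\lambda a,a)+O(N\zeta)$.
\item[ii)] If $\flip(\varrho)$ is entered with state $(w,a)$ and speed at least $1/N$, then it is left with state $(w,-\varrho a)+O(N^2\zeta)$.
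\item[iii)] A steady vehicle that enters $\flip(\varrho)$ with $v\in[1,5/2]$ and $|a|\le3/2$ can cross it in time $O(\zeta)$ and leave it steady.
\item[iv)] A steady vehicle that enters a terminal arc with $v\in[0.4\nu,0.6\nu]$ and $a\in[-3/2,0]$ can come to rest at its end within time $6$. Starting from rest, a vehicle can cross a terminal arc within time $6$ and leave it steady, with $v=\nu/2$ and $a=1$.
\end{itemize}
\end{prpstn}

\begin{proof}
Let $v_0,a_0$ be the entry speed and acceleration, and measure time from the entry.

i) The acceleration changes by at most $N\zeta$, and $dw=a\,d\lambda$.

ii) The gadget has length $O(\zeta)$ and $|a|\le2$. So $w$ changes by $O(\zeta)$, and $v=v_0(1+O(N^2\zeta))$ throughout. The first and the fifth arc are crossed in time $O(N\zeta^2)$, so $a$ changes by $O(N\zeta)$ on them. Let $t_1,t_2,t_3$ be the times at which the second, the third and the fifth arc are entered. Then $t_3-t_1=O(N\zeta)$ and
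\[
\varrho':=\frac{t_3-t_2}{t_2-t_1}=\varrho+O(N^2\zeta).
\]
Since $|\ddot a|\le1$ on $[t_1,t_3]$, a Taylor expansion at $t_2$ gives
\[
a(t_3)-a(t_2)=\varrho'\bigl(a(t_2)-a(t_1)\bigr)+O(N^2\zeta^2).
\]
As $|a(t_2)|\le N\zeta$, we obtain $a(t_3)=-\varrho\,a(t_1)+O(N^2\zeta)$.

iii) Let $J=-a_0v_0/\zeta$, so that $|J|<4/\zeta$. Apply the jerk $J\,S(4t/\zeta^2)$ until the time $t_3$ at which the fifth arc is entered, and the jerk $J\,(1-S(4(t-t_3)/\zeta^2))$ afterwards. For $t\le4\zeta$, we have $a=O(1)$ and $v=v_0+O(\zeta)\in[0.9,3]$. So the gadget is crossed within this time. The two changes of the jerk last $\zeta^2/4$ each, so they take place inside the first and the fifth arc. There, $x^{(k)}=O(\zeta^{5-2k})$ for $k\ge4$. On the middle arcs the jerk is constant. The distance covered is $\lambda=v_0t+O(\zeta^2)$, and therefore
\[
a=a_0+Jt+O(\zeta)=a_0(1-\lambda/\zeta)+O(\zeta).
\]
This is $O(\zeta)$ on the third arc, and it is at most $2$ in modulus everywhere. Hence, all bounds hold.

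iv) First apply the acceleration $a_0(1-S(10t/\nu))$ for time $\nu/10$. This leaves a speed $u\in[\nu/4,0.6\nu]$. Then keep this speed for a while. Finally, reduce it to zero in unit time according to $u(1-S(\cdot))$. The first and the third phase together cover less than $\nu$. So a second phase of duration at most $4$ makes the total distance exactly $\nu$. The bounds hold, since $|a|\le3/2$ and $x^{(k)}=O(\nu^{2-k})$ for $k\ge3$. The second claim follows by reversing time.
\end{proof}

\paragraph{The instance.}
Let $\step(\chi,\varrho)$ be the chain $\run(1+\chi)$, $\flip(1)$, $\run(1)$, $\flip(\varrho)$. Up to the error terms, it maps $(w,a)$ to $(w+\chi a,\varrho a)$. Let
\[
\mathcal{M}=\{1\}\cup\{z_j\mid 1\le j\le n\}\cup\{z_jz_l\mid j<l\}.
\]
Note that the squares $z_j^2$ are left out. The graph contains the nodes $s$, $f$ and $Q$, joined by the following chains, each with its own internal nodes:
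\begin{itemize}
\item from $s$ to $u_s$, a terminal arc followed by $\run(1)$;
\item for each $\mu\in\mathcal{M}$, a cycle $\step(-\eta\mu,1)$ from $u_s$ to itself;
\item for each transition with mark $y$, the chain $\step(\eta,\pi(y))$ between its two states;
\item from $u_f$ to $f$, the chain $\flip(1)$, $\run(1)$, followed by a terminal arc.
\end{itemize}
A path from $s$ to $f$ uses some cycles $\mu_1,\dots,\mu_g$, and then $m$ transitions with partial sums $k^0=0,k^1,\dots,k^m$. Define
\[
X=\sum_{i=0}^{m-1}\pi(k^i)-\sum_{i=1}^g\mu_i,\qquad Z=1-\pi(k^m)+\eta X.
\]
Let $(w_{\rm in},a_{\rm in})$ be the state at the end of the first terminal arc, and let $w_{\rm out}$ be the value of $w$ at the start of the last one. We claim that, if $g+m\le N$, $a_{\rm in}\ge4/N^2$ and every run takes time at most $N$, then
\begin{equation}\label{eq_check}
w_{\rm out}=w_{\rm in}+a_{\rm in}Z+O(\nu^2/N).
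\end{equation}

Call \emph{ideal} the states obtained from $(w_{\rm in},a_{\rm in})$ by dropping the error terms in i) and ii) of Proposition~\ref{prop_gadget}. The ideal value of $w_{\rm out}$ is $w_{\rm in}+a_{\rm in}Z$. Every product of consecutive factors $\varrho$ has the form $\pi(k)$ with $\|k\|_1\le N$, so it equals $1+O(1/N)$. The sum of all $|\chi|$ is at most $N\eta$. Hence, at the entry of every flip, the ideal state satisfies
\begin{equation}\label{eq_ideal}
\frac{|a|}{a_{\rm in}}=1+O(1/N),\qquad \frac{w-w_{\rm in}}{a_{\rm in}}\in\{1,2\}+O(1/N).
\end{equation}
The path has $O(N)$ runs and flips. As long as ii) applies, each of them adds an error $O(N^2\zeta)$, and the later factors $\varrho$ multiply an error in $a$ by at most $2$ in total. So the accumulated error is $O(N^3\zeta)$ in $a$, and $O(N^4\zeta)=O(\nu^2/N)$ in $w$. This is much smaller than $1/N^2$. By~\eqref{eq_ideal} and induction, every flip is thus entered with speed at least $1/N$, and ii) does apply. This proves~\eqref{eq_check}.

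\paragraph{A fast motion yields a solution.}
Consider a motion of duration at most $N/10$. Every step has length at least $1$ and the speed is at most $3$, so $g+m\le N$. On the first run, the speed reaches $10/N$. Since $w_{\rm in}\le\nu^2/2$, claim i) of Proposition~\ref{prop_gadget} gives $a_{\rm in}\ge4/N^2$. Both $w_{\rm in}$ and $w_{\rm out}$ lie in $[0,\nu^2/2]$, so~\eqref{eq_check} implies
\[
|Z|\le N^2\nu^2=\eta\omega/N^2.
\]
If $k^m\ne0$, then (S) and~\eqref{eq_pi} give $|1-\pi(k^m)|\ge\omega/2$, whereas $\eta|X|\le2N\eta=2\omega/N$. This contradicts the bound on $Z$. Hence, $k^m=0$ and $|X|\le\omega/N^2$.

By~\eqref{eq_pi}, $X$ differs by at most $2N^{-8}\omega$ from an integer combination of monomials of degree at most two, with coefficients of modulus at most $2N^3$. By (S), all these coefficients vanish. No cycle contributes to the coefficient of $z_j^2$, so
\[
\sum_{i=0}^{m-1}\frac{k_j^i(k_j^i-1)}{2}=0\qquad\text{for every }j.
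\]
Each term is nonnegative, and it vanishes only if $k_j^i\in\{0,1\}$. Thus, the transitions form a solution. This proves the second part of~\eqref{eq_gap}.

\paragraph{A solution yields a fast motion.}
Take a solution with $m\le|Q|2^n$. For $k\in\{0,1\}^n$, the number $\pi(k)-e(k)$ is a sum of at most $2n^2$ elements of $\mathcal{M}$. Use one cycle for each such element, for each of $k^0,\dots,k^{m-1}$. Then $g+m\le3n^2|Q|2^n\le N$, and
\[
|Z|=\eta|X|\le2N^{-8}\eta\omega=2\nu^2/N^4.
\]
Cross the first terminal arc by iv) of Proposition~\ref{prop_gadget}, so that $w_{\rm in}=\nu^2/8$ and $a_{\rm in}=1$. Keep the acceleration constant on the runs, and cross the flips by iii). By induction, \eqref{eq_ideal} and the error estimates show that every flip is entered with $w\in[0.9,2.1]$ and $|a|\in[0.9,1.1]$. So iii) applies, and the bounds on the runs hold. On the last run, $w$ decreases linearly to $w_{\rm out}=\nu^2/8+O(\nu^2/N)>0$. The vehicle therefore reaches the last terminal arc, where it stops by iv).

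Each step takes time at most $3$, and the initial and final chains together take at most $17$. The duration is at most $9n^2|Q|2^n+17\le T_0$. This completes the proof of~\eqref{eq_gap}.

\paragraph{Size of the instance.}
Let $n_0\ge2$ be the size of the Boolean Path instance. The graph has polynomially many arcs in $n_0$, and all data have $O(n^3\log N)$ bits. Hence, $L\le n_0^{c_0}\log R$ for a constant $c_0$. Choose $\log R=n_0^{c_1}$, with a positive integer $c_1\ge c\,c_0/(1-c)$. Then the reduction takes polynomial time and $2^{L^c}\le R$. By~\eqref{eq_gap}, an approximation within a factor $2^{L^c}$ decides Boolean Path.

\paragraph{Acyclic graphs.}
Boolean Path is NP-hard when the transitions are acyclic. Given a formula in conjunctive normal form, choose an assignment by optional transitions $+e_j$, test one literal of each clause, and erase the assignment by optional transitions $-e_j$. In the acyclic case $m\le|Q|$, so $2n^2|Q|$ cycles suffice. Replace the cycles at $u_s$ by a sequence of $2n^2|Q|$ stages. Each stage offers the choice among the chains $\step(-\eta\mu,1)$, with $\mu\in\mathcal{M}\cup\{0\}$. The resulting graph is acyclic, and the proof above applies unchanged. \qed

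\subsection{Proof of Theorem~\ref{thm_space}}\label{app_space}

Set $\sigma=M^{-4}$, $\xi=M^{-11r-10}$ and $\tau=\xi M^{-4r-4}$. A \emph{$\xi$-motion} is defined like a motion from $s$ to $f$ of duration $T\le M^4$, with two changes. Conditions \eqref{con_len} and~\eqref{con_bound} need only hold up to an additive error $\xi$. Condition~\eqref{con_rest} is replaced by the requirement that $|x^{(k)}|\le\xi$, for $1\le k\le r$, during the first and the last $\sigma$ units of time.

\paragraph{Repairing a $\xi$-motion.}
We show that a $\xi$-motion of duration $T$ implies $T^*\le(1+\varepsilon/4)T$. Let
\[
u(t)=S(t/\sigma)\,S((T-t)/\sigma)\,(\dot x(t)+\xi).
\]
Then $u\ge0$, and $u$ satisfies the rest conditions required of a speed. The derivatives of $u-\dot x$ of orders $0,\dots,r-1$ are $O(\xi M^{4r})$. So the length defects $e_i=\ell(\theta_i)-\int_{t_{i-1}}^{t_i}u$ are $O(\xi M^{4r+4})$.

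On $[t_{i-1},t_i]$, we have $\int u\ge1/(2M)$, $u\le2M$ and $|\dot u|\le2M$. This interval therefore has length at least $M^{-2}/4$, and it contains a point where $u\ge M^{-5}/2$. Hence, it contains a subinterval $[s_i,s_i+M^{-7}]$ on which $u\ge M^{-5}/4$. For each $i$, add to $u$ the function $e_iM^7S'(M^7(t-s_i))$. It is supported in this subinterval, its integral is $e_i$, and its derivatives of orders $0,\dots,r-1$ are $O(\xi M^{11r+4})=O(M^{-6})$.

The corrected speed is nonnegative and covers every arc exactly. It violates the other bounds by $O(M^{-6})$, hence by a factor of at most $1+\varepsilon/4$. The claim follows from i) of Proposition~\ref{prop_basic}.

\paragraph{Discretizing a motion.}
Take a motion of duration at most $T^*+\tau$. Add periods of rest of length at least $\sigma$ at both ends, so that the total duration $T\le T^*+3\sigma$ is a multiple of $\tau$. Divide $[0,T]$ into steps of length $\tau$. Define $\hat x$ by starting from rest and giving $\hat x^{(r)}$ a constant value on each step. This value is $0$ if the interior of the step contains some $t_i$. Otherwise, it is the mean of $x^{(r)}$ on the step, rounded toward zero to a multiple of $\tau$.

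There are at most $M^6$ arcs, so $|\hat x^{(r-1)}-x^{(r-1)}|=O(\tau M^7)$. By integration,
\[
|\hat x^{(k)}-x^{(k)}|=O(\tau M^{4r+3})=O(\xi/M),\qquad 0\le k<r.
\]
Round each $t_i$ down to a multiple of $\tau$. These times remain distinct, and $\hat x^{(r)}$ satisfies the bounds of the current arc on every step. The lower derivatives change by $O(M\tau)$ within a step. Hence, $\hat x$ is a $(\xi/2)$-motion.

\paragraph{The search.}
Fix a multiple $T\le M^4$ of $\tau$. Consider the functions that start from rest, have an $r$-th derivative equal to a multiple of $\tau$ on each step, and change arc only at multiples of $\tau$. Call such a function \emph{successful} if it satisfies the conditions of a $(\xi/2)$-motion, with the derivatives of order less than $r$ checked only at the ends of the steps. These derivatives vary by $O(M\tau)$ within a step, so a successful function is a $\xi$-motion.

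The conditions can be checked step by step. It suffices to remember the time, the current arc, the distance covered on it, and the derivatives of orders $1,\dots,r-1$. These numbers are integer multiples of $\tau^{r+1}/r!$ and are bounded by a power of $M$. So the existence of a successful function is a reachability problem in a graph with $M^{O(1)}$ states, whose arcs can be recognized in polynomial time. It can be solved in time polynomial in $L$ and $M$ by graph search, or in space polynomial in $L$ and $\log M$ by Savitch's theorem~\cite{Savitch}.

Let $T$ be the least duration for which a successful function exists, and return $\hat T=(1+\varepsilon/4)T$. Then $T^*\le\hat T$. Since $3\sigma\le\varepsilon T^*/4$, we also have $\hat T\le(1+\varepsilon/4)^2T^*\le(1+\varepsilon)T^*$. \qed

\begin{thebibliography}{99}

\bibitem{BASP} S.~Ardizzoni, L.~Consolini, M.~Laurini and M.~Locatelli. The Bounded Acceleration Shortest Path problem: complexity and solution algorithms. arXiv:2103.02914, 2021.

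\bibitem{COAP} S.~Ardizzoni, L.~Consolini, M.~Laurini and M.~Locatelli. Shortest path with acceleration constraints: complexity and approximation algorithms. \emph{Computational Optimization and Applications}, 83, 2022.

\bibitem{TAC} S.~Ardizzoni, L.~Consolini, M.~Laurini and M.~Locatelli. Solution algorithms for the Bounded Acceleration Shortest Path problem. \emph{IEEE Transactions on Automatic Control}, 68(3):1910--1917, 2023.

\bibitem{Lattice} L.~Consolini, M.~Laurini, M.~Locatelli and A.~Minari. A solution of the minimum-time speed planning problem based on lattice theory. \emph{Journal of the Franklin Institute}, 357, 2020.

\bibitem{ConvJerk} L.~Consolini and M.~Locatelli. Is time-optimal speed planning under jerk constraints a convex problem? \emph{Automatica}, 2024.

\bibitem{SeqJerk} L.~Consolini, M.~Locatelli and A.~Minari. A sequential algorithm for jerk limited speed planning. \emph{IEEE Transactions on Automation Science and Engineering}, 19(4), 2022.

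\bibitem{CO} W.~Czerwi\'nski and {\L}.~Orlikowski. Reachability in vector addition systems is Ackermann-complete. In \emph{Proc. IEEE Symposium on Foundations of Computer Science}, 2021.

\bibitem{DXCR} B.~Donald, P.~Xavier, J.~Canny and J.~Reif. Kinodynamic motion planning. \emph{Journal of the ACM}, 40(5):1048--1066, 1993.

\bibitem{Cert} Fast jerk-limited time-optimal path parameterization with global optimality certificates. arXiv:2612.21150, 2026.

\bibitem{Frego} M.~Frego et al. Minimum time--minimum jerk optimal traffic management for AGVs. \emph{IEEE Robotics and Automation Letters}, 2020. doi:10.1109/LRA.2020.3007435.

\bibitem{Hassin} R.~Hassin. Approximation schemes for the restricted shortest path problem. \emph{Mathematics of Operations Research}, 17(1):36--42, 1992.

\bibitem{JK} S.~Jaax and S.~Kiefer. On affine reachability problems. arXiv:1905.05114, 2019.

\bibitem{Savitch} W.~J.~Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.

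\bibitem{Wang} Y.~Wang et al. Time-optimal control for high-order chain-of-integrators systems with full state constraints and arbitrary terminal states (extended version). arXiv:2311.07039, 2023.

\bibitem{Zwick} U.~Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. \emph{Journal of the ACM}, 49(3):289--317, 2002.

\end{thebibliography}

\end{document}
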